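\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\title{Inference in the Temporal Configuration Model:\\ A Proof by Coin Tossing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorems of Le, Hambridge and Onnela on the unbiasedness, consistency and convergence rate of the edge persistence estimator in the temporal configuration model. For constant or edge-level persistence probabilities, the trials counted by the estimator form one sequence of independent tosses of the same coin, so the estimator is a binomial proportion unless edges are lost in rewiring. The proof removes the loss of $\delta$ in the exponent of the original rates and needs a weaker assumption on lost edges. We also treat node-level persistence probabilities, where the original statement needs a condition on the degrees.
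\end{abstract}

\section{Introduction}

A contact network changes while it is being observed. Some ties last for months, others are replaced within days, and the balance between the two affects how far an infection can travel. \cite{holme,volz} A natural way to measure this balance is to record the fraction of ties that last from one snapshot to the next, and to average it over time. Since snapshots are costly, one wants to know how much precision the averaging buys. The question looks delicate, because each snapshot is built from the one before.

Several models of changing networks have been analyzed. Avena, G\"ulda\c{s}, van der Hofstad and den Hollander studied random walks on a configuration model in which a fixed number of edges is rewired at each step. \cite{avena} Parameter estimation for graphs whose edges switch on and off was studied by Zhang, Moore and Newman, and by Hazra, Mandjes and Wang. \cite{zhang,hazra} In \cite{LHO}, Le, Hambridge and Onnela introduced the temporal configuration model (TCM). Their main results, Theorems 2.2, 2.4 and 2.6, state for three versions of the model that the averaged fraction $\bar Z$ is unbiased and consistent. With $X_0$ initial edges and $m$ averaged fractions, the error is $O_p(X_0^{-1/2}m^{-1/2+\delta})$ for small $\delta>0$; in the third version the number of nodes $N$ replaces $X_0$. Their proof, the only one we know, treats a single fraction by the classical central limit theorem, Lyapunov's theorem or a limit theorem for U-statistics, according to the version. It then computes the covariances and conditional second moments of the fractions.

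Our proof works with the individual trials, and never conditions on the persistence probability of a trial that is about to be made. A coin whose bias is drawn at random, and which is tossed once, is an ordinary coin. In the first two versions the estimator therefore reads a single sequence of independent tosses, and the network only decides how many are read at a time. Under the assumption on lost edges made in \cite{LHO}, this observation is the whole proof. One summation by parts lets us weaken that assumption, and a count of adjacent edges handles the third version. The devices are classical. Reading adaptively chosen trials as one independent sequence goes back to Doob, and is the basis of Krivelevich and Sudakov's proof of the phase transition in random graphs. \cite{doob,KS} Combining summation by parts with Kolmogorov's inequality is familiar from the strong law of large numbers. \cite{durrett} The proof is in Section \ref{sec:model}; Sections \ref{sec:loss} and \ref{sec:sir} contain supplements that it does not use.

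\section{Temporal Network Model}\label{sec:model}

\subsection{Model Specification}

We condition on the initial network $G_0$, a simple graph with $N$ nodes, degrees $d_1,\dots,d_N$ and $X_0\ge1$ edges. At each step $t=1,\dots,T$, every edge $ij$ of $G_{t-1}$ undergoes a trial: it \emph{persists} if $U_{ij,t}\le p_{ij}$, where the $U_{ij,t}$ are independent and uniform on $[0,1]$. Otherwise it breaks into two stubs. The free stubs are paired uniformly at random. As in Section 2.2 of \cite{LHO}, self-loops and duplicate edges created by the pairing are erased. The result is $G_t$, and $X_t^+$ denotes its number of edges. Neither the number of edges nor any degree can increase.

Time is divided into windows of $T_0$ steps, and there are $m=\lfloor T/T_0\rfloor\ge1$ complete windows. At the start of each window the $p_{ij}$ are drawn afresh, independently of the past and of the $U_{ij,t}$, using a distribution $W$ on $[0,1]$. The three versions, with the parameter $\theta$ to be estimated, are as follows.
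\begin{center}
\begin{tabular}{lll}
\hline
 & Persistence probabilities & $\theta$\\
\hline
Model 1 & $p_{ij}=p$, with $T_0=1$ and $m=T$ & $p$\\
Model 2 & $p_{ij}\sim W$, independently over dyads & $E(W)$\\
Model 3 & $p_{ij}=p_ip_j$, with $p_i\sim W$ independently over nodes & $E(W)^2$\\
\hline
\end{tabular}
\end{center}
In asymptotic statements, $W$ and $T_0$ are fixed and $X_0\to\infty$.

\subsection{Inference}

Let $n_k=X^+_{(k-1)T_0}$ be the number of edges at the start of window $k$, so that $X_0=n_1\ge\dots\ge n_m$. Let $Z_k$ be the fraction of these edges that persist in the first step of the window. The estimator is\footnote{The definition preceding Theorem 2.4 of \cite{LHO} divides by $T$, but the proof there divides by $m$, as we do. The ratio $Z_k$ is undefined if the network has become empty, and we then put $Z_k=\theta$. Our rates do not depend on this convention. Any other value in $[0,1]$ would change $E(\bar Z)$ by at most $P(n_m=0)$, which tends to zero under (A).}
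\[
\bar Z=\frac1m\sum_{k=1}^m Z_k .
\]
We write $S_k=\sum_{j\le k}n_j(Z_j-\theta)$ for the centered number of successes counted in the first $k$ windows. We write $\mathcal F_{k-1}$ for the history of the process up to the start of window $k$, not including the $p_{ij}$ drawn for that window.

The rates in \cite{LHO} are stated for $T=o(X_0)$ and $T\to\infty$. They rest on the assumption, introduced before Theorem 2.2 there and used in the proofs, that $X_t^+=X_0+o(1)$ throughout this range. We need only the weaker condition
\begin{equation}
X_0/n_m=O_p(1).\tag{A}
\end{equation}

The one outside result we use is Kolmogorov's inequality: if $M_1,\dots,M_J$ are the partial sums of independent centered random variables, or more generally form a martingale, then $P(\max_j|M_j|\ge x)\le E(M_J^2)/x^2$ for all $x>0$. \cite{durrett}

\textbf{Models 1 and 2:} Model 1 is Model 2 with constant $W$, so we treat them together. List the outcomes of the trials counted by $\bar Z$, window by window and in lexicographic order of the edges within a window, writing $1$ for an edge that persists and $0$ for one that breaks. Continue the list with independent $\text{Bernoulli}(\theta)$ variables, and call the result $\xi_1,\xi_2,\dots$.

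\begin{lemma}\label{lem:coins}
The variables $\xi_1,\xi_2,\dots$ are independent $\mathrm{Bernoulli}(\theta)$ variables.
\end{lemma}

\textit{Proof:} Reveal the list one entry at a time, and reveal $\mathcal F_{k-1}$ on reaching window $k$. What has been revealed determines which trial comes next, say that of edge $ij$ at step $t$. No other trial of this dyad is listed in the current window, so $p_{ij}$ and $U_{ij,t}$ are independent of everything revealed so far. The next entry is therefore $1$ with conditional probability $P(U_{ij,t}\le p_{ij})=E(W)=\theta$. The same is true of the appended entries. Hence $P(\xi_\ell=1\mid\xi_1,\dots,\xi_{\ell-1})=\theta$ for all $\ell$. \hfill$\square$

On the event that no edge is lost, $\bar Z$ is the mean of $\xi_1,\dots,\xi_{mX_0}$. This mean is a binomial proportion, with expectation $\theta$ and variance $\theta(1-\theta)/(mX_0)$. Since edge counts are integers, the assumption of \cite{LHO} makes the probability of that event tend to one. The rates in its Theorems 2.2 and 2.4 thus follow at once from Chebyshev's inequality, with $\delta=0$. The next theorem allows edges to be lost.

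\begin{theorem}\label{thm:edge}
In Models 1 and 2, $E(\bar Z)=\theta$, and for all $G_0$, $m$ and $\lambda>0$,
\begin{equation}\label{eq:edge}
P\left(n_m|\bar Z-\theta|\ge\lambda\sqrt{X_0/m}\right)\le\lambda^{-2}.
\end{equation}
In particular, under \textup{(A)} the estimator is consistent and $\bar Z-\theta=O_p\big((mX_0)^{-1/2}\big)$.
\end{theorem}

\textit{Proof:} Given $\mathcal F_{k-1}$, each of the $n_k$ edges persists with probability $\theta$, so $E(Z_k\mid\mathcal F_{k-1})=\theta$ and $\bar Z$ is unbiased. If $n_m>0$, summation by parts gives
\[
m(\bar Z-\theta)=\sum_{k=1}^m\frac{S_k-S_{k-1}}{n_k}
=\frac{S_m}{n_m}-\sum_{k=1}^{m-1}S_k\left(\frac1{n_{k+1}}-\frac1{n_k}\right).
\]
The differences in the last sum are nonnegative and add up to at most $1/n_m$. Therefore
\begin{equation}\label{eq:abel}
n_m|\bar Z-\theta|\le\frac2m\max_{k\le m}|S_k|,
\end{equation}
which also holds when $n_m=0$. Every $S_k$ is one of the first $mX_0$ partial sums of the sequence $\xi_\ell-\theta$, whose terms are independent and have variance at most $1/4$. Kolmogorov's inequality gives $P\big(\max_k|S_k|\ge\frac\lambda2\sqrt{mX_0}\big)\le\lambda^{-2}$, and \eqref{eq:edge} follows from \eqref{eq:abel}. \hfill$\square$

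\textit{Remark:} Since $n_m$ is observed, \eqref{eq:edge} gives a confidence interval for $\theta$ with no assumption on $T$, on the degrees or on the number of lost edges.

\textbf{Model 3:} Here two edges with a common node share a persistence parameter. The number of ordered pairs of edges with a common node, equal edges included, is at all times at most $Q=\sum_i d_i^2$. To express the rate in terms of $N$, we use the condition
\begin{equation}
Q=O(X_0^2/N),\tag{B}
\end{equation}
which says that the degrees have a bounded coefficient of variation.

\begin{theorem}\label{thm:node}
In Model 3, $E(\bar Z)=\theta$, and for all $G_0$, $m$ and $\lambda>0$,
\begin{equation}\label{eq:node}
P\left(n_m|\bar Z-\theta|\ge\lambda\sqrt{Q/m}\right)\le\lambda^{-2}.
\end{equation}
In particular, under \textup{(A)} and \textup{(B)} the estimator is consistent and $\bar Z-\theta=O_p\big((mN)^{-1/2}\big)$.
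\end{theorem}

\textit{Proof:} Given $\mathcal F_{k-1}$, each edge $ij$ persists with probability $E(p_ip_j)=\theta$. Thus $\bar Z$ is unbiased and $(S_k)$ is a martingale. Edges without a common node use different random variables, so their outcomes are conditionally independent. Each of the at most $Q$ other ordered pairs has conditional covariance at most $1/4$. Every increment of $(S_k)$ therefore has variance at most $Q/4$, and $E(S_m^2)\le mQ/4$. Now \eqref{eq:node} follows from Kolmogorov's inequality and the deterministic bound \eqref{eq:abel}. \hfill$\square$

\textit{Remark:} Condition (B) is not stated in Theorem 2.6 of \cite{LHO}. In the setting of that paper, where self-loops are rare, it excludes only networks whose mean degree approaches zero. Indeed, a configuration model with degrees $d_i$ has $(Q-2X_0)/(4X_0-2)$ self-loops on average. This is bounded exactly when $Q=O(X_0)$, and then (B) holds as soon as $N=O(X_0)$.

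Without such an exclusion the stated rate is false. Let $G_0$ consist of $X_0$ disjoint edges and enough isolated nodes to make $N=X_0^2$, and let $0<\theta<1$. No edge is ever erased and no two edges ever share a node, so the proof of Lemma \ref{lem:coins} gives $mX_0\bar Z\sim\text{Binomial}(mX_0,\theta)$ in all three models. The error has exact order $(mX_0)^{-1/2}$. For $m=o(X_0)$, this is not $O_p(N^{-1/2}m^{-1/2+\delta})$ for any $\delta\le1/2$. The same example with $N=2X_0$ shows that the rates in Theorems \ref{thm:edge} and \ref{thm:node} cannot be improved.

\section{Edges Lost in Rewiring}\label{sec:loss}

In \cite{LHO}, the loss of edges is taken to be negligible without proof. For completeness, we verify (A) in the whole range $T=o(X_0)$ when $Q=O(X_0)$. The argument adapts the usual first-moment count of self-loops and multi-edges in the static configuration model. \cite{hofstad}

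\begin{proposition}\label{prop:loss}
In each of the three models, if $Q=O(X_0)$ and $T=o(X_0)$, then $X_T^+/X_0\to1$ in probability. In particular, \textup{(A)} holds.
\end{proposition}

\textit{Proof:} Let $L\ge1$, and call node $i$ \emph{light} if $d_i\le L$. The stubs of an erased edge never return. Over the whole run, at most $\sum_{i:\,d_i>L}d_i\le Q/L$ erased edges therefore have an endpoint that is not light.

To count the others, condition on the process just before a pairing of $2b\ge2$ free stubs, and fix a free stub at a light node $i$. At most $L^2$ stubs lie at $i$ or at the light nodes still adjacent to it. The fixed stub is paired with one of them with probability at most $L^2/(2b-1)\le L^2/b$. Given that it is paired with a particular stub at any other light node $j$, a second new edge joins $i$ and $j$ with probability at most $L^2/(2b-3)\le2L^2/b$ if $b\ge2$, and with probability zero if $b=1$. Summing over at most $2b$ stubs and dividing by two, we find that on average at most $3L^2$ edges with only light endpoints are erased in one step. Hence
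\[
E(X_0-X_T^+)\le 3L^2T+Q/L .
\]
For $L=(X_0/T)^{1/3}$ the right side is $o(X_0)$, and Markov's inequality finishes the proof. \hfill$\square$

Consistency alone requires neither (A) nor any restriction on $T$.

\begin{proposition}\label{prop:consistent}
For every choice of $T\ge T_0$, the estimator $\bar Z$ is consistent in Models 1 and 2. The same holds in Model 3 if $Q=o(X_0^2)$, and in particular under \textup{(B)}.
\end{proposition}

\textit{Proof:} If $\theta=0$ then $\bar Z=0$ almost surely, so let $\theta>0$. By passing to subsequences we may assume that $m\to\infty$ or that $m$ is constant. In the first case $E(\bar Z-\theta)^2\le1/m\to0$, since the $Z_k-\theta$ are martingale differences bounded by $1$. In the second, each edge of $G_0$ passes its first $mT_0$ trials with the same fixed probability $q>0$. These events are independent in Models 1 and 2, and independent for any two disjoint edges in Model 3. The number of such edges thus has mean $qX_0$ and variance $o(X_0^2)$. So $P(n_m\ge qX_0/2)\to1$, and \eqref{eq:edge} or \eqref{eq:node} gives consistency. \hfill$\square$

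\section{Reproductive Number for the SIR Process}\label{sec:sir}

Proposition 4.1 of \cite{LHO} gives the early-stage reproductive number $R_*$ of a susceptible-infectious-recovered (SIR) process on Model 1. It is derived there with generating functions, following Volz and Meyers. \cite{volz} We keep their decomposition into contacts, but compute only expectations.

The number $R_*$ is defined in the following early-stage idealization. A newly infected node has a size-biased degree $K$, so that $E(K-1)=g''(1)/g'(1)$, where $g$ is the generating function of the degree distribution. One of its contacts is its infector, and every other contact, present or future, is a distinct susceptible node. In each step the node transmits along each contact with probability $\beta$ and then recovers with probability $\gamma>0$. If it has not recovered, each contact is replaced with probability $1-p$. All these trials are independent, and $R_*$ is the expected number of nodes that it infects.

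\begin{proposition}
With $\tau=\beta/\big(1-p(1-\beta)(1-\gamma)\big)$, we have
\[
R_*=\tau\left[\frac{(1-\gamma)(1-p)}{\gamma}+\frac{1-p+\gamma p}{\gamma}\,\frac{g''(1)}{g'(1)}\right].
\]
\end{proposition}

\textit{Proof:} Once a contact with a susceptible node has begun, it leads to infection with a probability $\tau$ that does not depend on the past. Conditioning on its first step gives $\tau=\beta+(1-\beta)(1-\gamma)p\,\tau$, which has the stated solution. Before recovery, each stub begins on average $r=\sum_{t\ge1}(1-\gamma)^t(1-p)=(1-\gamma)(1-p)/\gamma$ new contacts. By linearity of expectation,
\[
R_*=\tau\,E(K-1+Kr)=\tau\big[r+(1+r)E(K-1)\big],
\]
and $1+r=(1-p+\gamma p)/\gamma$. \hfill$\square$

\section{Discussion and Conclusion}

Successive snapshots of the TCM are dependent, but in Models 1 and 2 the trials counted by $\bar Z$ are independent and identically distributed. This reduces the first two theorems of \cite{LHO} to the variance of a binomial proportion, and a count of adjacent edges gives the third once its condition on the degrees is made explicit. The resulting rates hold with $\delta=0$, do not require $T\to\infty$, and remain valid when any fixed fraction of the edges, short of all of them, is lost.

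The proof also shows where the window length matters: each counted trial must use a persistence probability that has not yet influenced the network. If the $p_{ij}$ are never redrawn, durable edges accumulate and $\bar Z$ is biased, as observed in \cite{LHO}. Counting only the first trial of each dyad would restore the independence in Lemma \ref{lem:coins} for that variant of Model 2, and it would be interesting to compare such an estimator with $Z_1$ on empirical networks.

\end{document}
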